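\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{\mathcal F}

\title{Matching in bipartite time series with feedback:\\ the smallest attainable bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under bipartite interference, the effect of an exposure on an outcome unit can be estimated by matching its exposed and unexposed time periods. Song and Papadogeorgou (2024) bound the bias of such an estimator when the outcome is additive in $K$-times differentiable functions of time and covariates. Their bound presumes that balanced matches exist, and we show that it can fail when outcomes feed back into later exposures. We propose a matching algorithm that allows arbitrary feedback and requires no model for the treatment or the network. Under an average overlap condition, it returns nearly as many pairs as any algorithm can guarantee. With $T$ time periods, its bias is of order at most $T^{-K}$ without feedback and $T^{-2K/(2K+1)}$ with feedback. No estimator of any kind has a smaller order of worst-case bias in either case. We also find the optimal order for intermediate amounts of feedback and for models with interactions. Finally, under feedback, every algorithm that matches a fixed fraction of the periods within a fixed distance in time, without using the outcomes, has worst-case bias bounded away from zero.
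\end{abstract}

\section{Introduction}

Many exposures reach a population indirectly. A wildfire takes place in a forest, and a distant city experiences it only if the wind carries the smoke there. Settings in which one set of units is treated and another responds, through a network that links the two, are known as bipartite interference (Zigler and Papadogeorgou, 2021). An exposure mapping (Aronow and Samii, 2017) summarizes what each outcome unit receives. If an outcome unit is followed over time, the effect of its exposure can be estimated by comparing its own exposed and unexposed periods.

Song and Papadogeorgou (2024), henceforth SP, develop this approach. They solve an integer program that pairs periods at most $\epsilon$ apart, and that balances time and covariates up to tolerances $\delta$ and $\delta'$. Their main result (Theorem 2) concerns outcomes that are additive in $K$-times differentiable functions. It states that, if polynomials on intervals of length $\ell$ are balanced, the bias is at most
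\begin{equation}\label{eq:SP}
C_T\delta+(|\beta_2|+C_X)\delta'+C_{TX}\,\ell^{K-1},
\end{equation}
where $\beta_2$ is the carryover effect. The result does not say how small the tuning parameters can be before the matches run out, so it gives no rate in the number of periods $T$. Moreover, its proof conditions on the whole exposure path. It therefore needs \emph{strict exogeneity}, meaning that errors have mean zero given future exposures and covariates as well as past ones. This fails if a lagged outcome is used as a covariate, or if the interventional units react to earlier outcomes. In this manuscript, we determine how small the bias can be made, with and without such feedback.

The bias of matching has been studied mostly for independent units. Abadie and Imbens (2006) show that it can dominate the standard error, and Jin (2026) studies when inexact matching needs no further adjustment. Zubizarreta et al.\ (2014) maximize the number of pairs under balance constraints. Wang and Zubizarreta (2019) establish the efficiency of matching for balance, and give conditions for its feasibility, when the propensity score is smooth. Kallus (2020) and Armstrong and Koles\'ar (2021) control the worst-case bias over a function class conditionally on all treatments and covariates, which again uses strict exogeneity.

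For time series and panel data, it is classical that feedback biases least squares (Nickell, 1981). Mikusheva and S{\o}lvsten (2023) show that this bias grows with the number of controls, and they correct it when feedback is linear and lasts finitely many periods. Chamberlain (2022) shows that feedback can destroy identification in panels with multidimensional heterogeneity. Deshpande et al.\ (2018) and Khamaru et al.\ (2021) debias linear regression under unknown adaptive designs. Semiparametric methods use known or consistently estimated assignment probabilities (Lin et al., 2023; Leiner et al., 2026), a stable design (Shen et al., 2026), or weak dependence (Yu et al., 2026). We are not aware of earlier work that finds the optimal order of the bias under feedback in a nonparametric model, or that attains it by matching.

We make the following contributions. (a) We show that \eqref{eq:SP} can fail under feedback, and we introduce an error condition that allows feedback and contains strict exogeneity as a special case (Section~\ref{sec:setup}). (b) We propose an algorithm for matching without replacement, and we bound its bias in finite samples. Under strict exogeneity, the bound has no tolerance terms and improves $\ell^{K-1}$ to $\ell^{K-1/2}T^{-1/2}$. Under average overlap, the algorithm is guaranteed to find its matches (Theorems~\ref{thm:bound} and~\ref{thm:rate}). (c) We prove that the resulting order is optimal among all estimators, jointly in $T$ and the amount of feedback (Theorem~\ref{thm:lower}). (d) We construct confidence intervals (Section~\ref{sec:inference}). (e) We show that the requirement that matches be close in time has to be given up (Section~\ref{sec:caliper}). Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplement.

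\section{Bipartite time series with feedback}\label{sec:setup}

We describe the outcome model and the estimand in Section~\ref{sec:model}, and our assumptions on the errors and the exposure process in Section~\ref{sec:assumptions}.

\subsection{Exposures, potential outcomes and the immediate effect}\label{sec:model}

We work in the framework of SP, with one outcome unit observed at times $t=1,\dots,T$. The treatments of the interventional units and the random network determine a binary exposure $E_t$. The previous $L$ exposures determine a binary carryover exposure $R_t$. The observed outcome is the potential outcome $Y_t=Y_t(E_t,R_t)$.

Let $\overline X_{t,S}$ contain the summarized covariates at times $t,\dots,t-S$, each scaled to $[0,1]$. We write
\[
Z_t=(t/T,\;R_t,\;\overline X_{t,S})\in[0,1]^d,\qquad s_t=2E_t-1 .
\]
Fix integers $1\le q\le d$ and $K>q/2$. Below, $J$ ranges over the non-empty subsets of $\{1,\dots,d\}$ with at most $q$ elements.

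\begin{assumption}[Outcome model]\label{a:model}
The outcomes satisfy $Y_t=\theta+\beta_1E_t+h(Z_t)+\varepsilon_t$, where $h(z)=\sum_Jh_J(z_J)$. Each $h_J$ is $K$-times differentiable, and its partial derivatives of orders $1,\dots,K$ are bounded in absolute value by $c$.
\end{assumption}

For $q=1$ this is the additive model of SP, with $\beta_2R_t$ as one of the components. Larger $q$ allows interactions. We absorb constants in $\theta$, so that $h_J(0)=0$. Our target is the immediate effect $\beta_1$, which is the quantity with which the proofs of SP compare their estimator.

\subsection{Feedback and overlap: assumptions and results}\label{sec:assumptions}

SP state their bound for errors that have mean zero given $(E_t,t,\overline X_{t,S})$. However, whether period $t$ is matched depends on later exposures, and these may carry information on $\varepsilon_t$. The following result shows that the stated condition is not enough. (The proof is in Supplement~\ref{s:caliper}.)

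\begin{proposition}\label{prop:counter}
Consider the one-to-one algorithm of SP with $\epsilon=1$, any fixed $\delta,\delta',\ell>0$ and $K$, and ties broken without using the outcomes. There is a process with no covariates and $R_t\equiv0$, in which $Y_t(e,r)=\varepsilon_t$ is a fair sign independent of $E_1,\dots,E_t$ and of earlier outcomes, such that their estimator has expectation at most $-1/16+o(1)$ as $T\to\infty$.
\end{proposition}

In this example all effects vanish and $c$ can be taken arbitrarily small, so \eqref{eq:SP} would give zero bias. We allow such feedback by splitting the error in two, along the lines suggested by Mikusheva and S{\o}lvsten (2023).

\begin{assumption}[Errors]\label{a:error}
We have $\varepsilon_t=\zeta_t+\xi_t$, with the following properties.
\begin{enumerate}
\item[(i)] The variable $\zeta_t$ is integrable and has mean zero given $(Z_1,E_1),\dots,(Z_T,E_T)$.
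\item[(ii)] For some filtration $(\F_t)$, the pair $(Z_t,E_t)$ is $\F_t$-measurable, $\xi_t$ is $\F_{t+1}$-measurable, and $\E(e^{x\xi_t}\mid\F_t)\le e^{\sigma^2x^2/2}$ for all real $x$.
\end{enumerate}
\end{assumption}

The part $\zeta_t$ is strictly exogenous and can have any serial dependence. The part $\xi_t$ is a sub-Gaussian shock that can influence all later treatments, networks and covariates in any way. The parameter $\sigma$ measures the size of the shocks that feed back, and $\sigma=0$ is exactly strict exogeneity.

Matches can exist only if the exposure varies. Let
\[
\pi_t=P(E_t=1\mid Z_1,\dots,Z_t,E_1,\dots,E_{t-1}),\qquad \Omega=\sum_{t=1}^T\min(\pi_t,1-\pi_t).
\]

\begin{assumption}[Average overlap]\label{a:overlap}
For a constant $\eta\in(0,1/2)$, we have $P(\Omega<\eta T)\le T^{-K}$.
\end{assumption}

The probabilities $\pi_t$ are unknown, and need not be smooth, stationary or estimable. They may be zero for whole seasons. This matters in bipartite studies, where $\pi_t$ depends on the joint dynamics of all interventional units and of the network. We use Assumption~\ref{a:overlap} in the upper bounds only to guarantee that matches are found.

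We write $\mathcal P_T(\sigma)$ for the set of models that satisfy Assumptions~\ref{a:model}--\ref{a:overlap} with $|\beta_1|\le c$.

\section{Estimation}

We introduce the algorithm in Section~\ref{sec:algorithm}, and we bound its bias and establish its optimality in Section~\ref{sec:theory}. Section~\ref{sec:inference} treats inference, and Section~\ref{sec:caliper} treats matching close in time.

\subsection{An algorithm for estimating the immediate effect}\label{sec:algorithm}

The algorithm first screens the periods in chronological order. A decision that does not look ahead cannot select on the shock $\xi_t$, but it achieves only moderate balance. The remaining imbalance is then removed by a correction that does look ahead, and that is small enough for its bias to be controlled.

The tuning parameters are a resolution $\ell\in(0,1]$, which plays the role of the interval length of SP, an integer quota $M\le T$, and a slack $\alpha\in(0,1/4)$. Let $\phi_1,\phi_2,\dots$ list the constant function $1$ and the functions
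\[
(1+|k|_\infty)^{-K}\cos(\pi k^\top z_J),\qquad (1+|k|_\infty)^{-K}\sin(\pi k^\top z_J)
\]
over all $J$ and $k\in\mathbb Z^J$. Define
\begin{gather*}
\lambda=M\ell^{2K},\qquad
\gamma=\log(1+\ell^{-2K})+2\sum_J\sum_{k\in\mathbb Z^J}\log\big[1+\{\ell(1+|k|_\infty)\}^{-2K}\big],\\
\mu=\frac{\gamma}{\alpha M},\qquad \Gamma=\gamma+\mu M,\qquad n=\Big\lfloor\frac{M-9\sqrt{M\Gamma}}2\Big\rfloor .
\end{gather*}
The quantity $\gamma$ is an effective number of balance constraints, and $n$ will be the number of pairs. We require $\Gamma\le M/400$. Since $\Gamma\ge1$, this gives $n\ge M/4$.

Both steps use a Bayesian binary regression of the exposure on $Z_t$. It is a device for measuring imbalance, and we never assume that it is correct. Under the prior $\Pi$, let $w_1,w_2,\dots$ be independent standard normal variables, and let $g(z)=\lambda^{-1/2}\sum_iw_i\phi_i(z)$. Let $F$ be the standard Laplace distribution function, and define
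\[
\psi(y)=\log\{2F(y)\}=\begin{cases}y,&y\le0,\\ \log(2-e^{-y}),&y>0,\end{cases}
\qquad H_I(g)=\sum_{t\in I}\psi\{s_tg(Z_t)\}.
\]
We write $\Pi[\cdot]$ for integration over $w$ with the data held fixed.

\medskip\noindent\textbf{Step 1 (screening).} Start with $I=\emptyset$. For $t=1,\dots,T$, compute from the current $I$ the forecast
\[
v_t=\Pi\big[\{2F(g(Z_t))-1\}\,e^{H_I}\big]\big/\,\Pi\big[e^{H_I}\big].
\]
Add $t$ to $I$ if $|I|<M$ and $s_tv_t\le\mu$. In words, a period is kept unless the periods already kept predict its exposure. From now on $I$ denotes the final set, and $G$ is the event $|I|=M$. If $G$ fails, no matches are returned.

\medskip\noindent\textbf{Step 2 (balancing).} Let $\Pi^*$ be the probability measure with density proportional to $e^{H_I/2}$ with respect to $\Pi$. For $t\in I$ and $e\in\{0,1\}$, set
\[
u_t=\Pi^*\big[\psi'\{s_tg(Z_t)\}\big]\in(0,1],\qquad N_e=\sum_{t\in I:\,E_t=e}u_t .
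\]

\noindent\textbf{Step 3 (matching).} Draw $n$ exposed periods from $I$ and, independently, $n$ unexposed periods from $I$. Use pivotal sampling (Deville and Till\'e, 1998; Srinivasan, 2001) with inclusion probabilities $p_t=nu_t/N_{E_t}$. Pair the two samples in chronological order.

\medskip
Given numbers $p_t\in[0,1]$ with an integer sum, pivotal sampling returns inclusion indicators with means $p_t$, a constant sum and non-positive pairwise covariances. We use no other property of it.

Several ingredients are adapted from other work. Step 1 is related to defensive forecasting (Vovk et al., 2005), local case-control sampling (Fithian and Hastie, 2014) and online thinning (Dwivedi et al., 2019). The margin $\mu$ is a drift-plus-penalty device (Neely, 2010). The function $\psi'(y)=\min\{1,F(-y)/F(y)\}$ is the matching weight of Li and Greene (2013), and obtaining balance from the score of a suitably chosen loss follows Zhao (2019).

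\subsection{The estimator and its theoretical guarantees}\label{sec:theory}

On $G$, the estimator $\widehat\tau$ is the average over the $n$ pairs of the exposed outcome minus the unexposed outcome, as in SP. Otherwise we set $\widehat\tau=0$. No outcome model is fitted. Expectations include the draw in Step 3. Averaging over that draw gives, on $G$, the non-randomized estimator
\[
\overline\tau=\sum_{t\in I}s_tu_tY_t/N_{E_t},
\]
which has the same bias when it is also set to zero off $G$.

\begin{theorem}\label{thm:bound}
Suppose that Assumptions~\ref{a:model} and~\ref{a:error} hold and that $\Gamma\le M/400$. On $G$ we have $N_0,N_1\ge n$, so the algorithm returns $n$ pairs. Furthermore,
\begin{align}
|\E(\widehat\tau)-\beta_1|&\le C\Big\{(c+\sigma)\,\ell^K\sqrt{\frac{\Gamma}{M}}+\frac{\sigma\Gamma}M\Big\}+(|\beta_1|+\sigma)P(G^c),\label{eq:bound}\\
P(G^c)&\le P\{2\Omega<(1+2\alpha)M\}+\exp\{-\alpha^2M^2/(2T)\},\label{eq:fail}
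\end{align}
and $\Gamma\le C\ell^{-q}/\alpha$, where $C$ depends only on $K$, $q$ and $d$.
\end{theorem}

For the additive model, with $M$ proportional to $T$, the braces in \eqref{eq:bound} are of order
\[
\frac{\ell^{K-1/2}}{\sqrt T}+\frac{\sigma}{T\ell}.
\]
The first term is the remaining confounding. It replaces all of \eqref{eq:SP}, and it is at most of order $\ell^K$. The second term is the cost of looking ahead. Thus, under feedback, finer balance is not always better, and $\ell$ should trade the two terms off. Define
\[
\mathcal B_T(\sigma)=T^{-K/q}+\sigma^{\frac{2K-q}{2K+q}}\;T^{-\frac{2K}{2K+q}} .
\]

\begin{theorem}\label{thm:rate}
There are constants $A$, $C$ and $T_0$, depending only on $(K,q,d,c,\eta,\alpha)$, such that the following holds for all $T\ge T_0$ and $\sigma\in[0,1]$. Take
\[
M=\Big\lfloor\frac{2\eta T}{1+2\alpha}\Big\rfloor,\qquad \ell=\max\big\{(\sigma^2/T)^{1/(2K+q)},\;AT^{-1/q}\big\}.
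\]
Under every model in $\mathcal P_T(\sigma)$, the algorithm returns $n\ge(1-4\alpha)\eta T$ pairs with probability at least $1-2T^{-K}$, and
\[
|\E(\widehat\tau)-\beta_1|\le C\,\mathcal B_T(\sigma).
\]
\end{theorem}

The number of pairs is nearly the best possible. If $\pi_t=\eta$ for all $t$, only $\eta T+O_P(\sqrt T)$ periods are exposed, and for small $\alpha$ almost all of them are matched. The next result shows that the order of the bias is the best possible.

\begin{theorem}\label{thm:lower}
Suppose that at least $q$ covariates are measured in each period. There are constants $c_0>0$ and $T_0$, depending only on $(K,q,c,\eta)$, such that for all $T\ge T_0$ and $\sigma\in[0,1]$, every estimator $\widetilde\tau$ that is integrable under each model in $\mathcal P_T(\sigma)$ satisfies
\[
\sup_{\mathcal P_T(\sigma)}|\E(\widetilde\tau)-\beta_1|\ge c_0\,\mathcal B_T(\sigma).
\]
\end{theorem}

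The estimator in Theorem~\ref{thm:lower} can be nonlinear or randomized, and its variance is unrestricted. For the additive model, the smallest attainable bias is therefore of order
\[
T^{-K}\ \text{ without feedback},\qquad T^{-2K/(2K+1)}\ \text{ with feedback of fixed size}.
\]
Neither weighting nor regression adjustment improves on pair matching in this respect. Both rates are smaller than $T^{-1/2}$ for every $K\ge1$, whereas the last term of \eqref{eq:SP} does not decrease with $\ell$ when $K=1$. The restriction $K>q/2$ is necessary for a bias of order $o(T^{-1/2})$, because the lower bound $T^{-K/q}$ is proved without it.

The proof of Theorem~\ref{thm:lower} exhibits models with a common effect of order $\mathcal B_T(\sigma)$ whose average has \emph{exactly} the distribution of a model with no effect. Under feedback, the covariate follows the posterior mean of a hidden local intercept, and this cancels the evidence in the earlier outcomes. The proofs are in Supplements~\ref{s:upper} and~\ref{s:lower}.

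\begin{remark}[Time scale]
SP bound the derivatives of the trend in $t$, while we use $t/T$. Their trends satisfy Assumption~\ref{a:model} with $cT^K$ in place of $c$. For $q=1$, $\sigma=0$ and the tuning of Theorem~\ref{thm:rate}, the first term of \eqref{eq:bound} is then $O(c)$. Their constant $C_{TX}$ is of order $cT$, so the improvement does not come from the change of scale.
\end{remark}

\begin{remark}[Carryover effect]
The proof of Theorem~\ref{thm:bound} does not use the meaning of the coordinates of $Z_t$. In the additive model it therefore applies to $\beta_2$, with the roles of $E_t$ and $R_t$ exchanged. Because $R_t$ is determined by the previous $L$ exposures, the algorithm should then be run on every $(L+1)$th period, and overlap is needed for that subsampled series.
\end{remark}

\subsection{Inference}\label{sec:inference}

Since the bias is $o(T^{-1/2})$, Wald-type intervals are available. Fixing the quota in advance stabilizes the variance, as in Lai and Siegmund (1983). Let $\Sigma$ be the covariance matrix of $\{g(Z_t)\}_{t\in I}$ under $\Pi$. Let $\widetilde Y$ be the vector $(Y_t-\widehat\tau E_t)_{t\in I}$ centered at its mean, and set $\widehat\sigma^2=\widetilde Y^\top(\Id+\Sigma)^{-1}\widetilde Y/M$.

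\begin{proposition}\label{prop:clt}
Fix $0<\sigma_0\le\sigma\le1$, and tune the algorithm as in Theorem~\ref{thm:rate}. Along any sequence of models in $\mathcal P_T(\sigma)$ with $\zeta_t=0$ and $\E(\xi_t^2\mid\F_t)=\sigma_0^2$, the statistic $\sqrt{n/2}\,(\widehat\tau-\beta_1)/\widehat\sigma$ converges in distribution to $N(0,1)$.
\end{proposition}

The proof is in Supplement~\ref{s:clt}.

\subsection{The cost of matching close in time}\label{sec:caliper}

Our algorithm does not require the two periods in a pair to be close. Under feedback, such a requirement is itself a source of bias, however the matches are chosen.

\begin{proposition}\label{prop:caliper}
Suppose that at least one covariate is measured, and let $\sigma,\kappa\in(0,1]$ and $\epsilon\ge1$. Consider any algorithm that matches without replacement, uses only $(Z_t,E_t)_{t\le T}$ and external randomization, and pairs periods at most $\epsilon$ apart. Set its estimator to zero if there are no pairs. Suppose that, under every model in $\mathcal P_T(\sigma)$, it returns fewer than $\kappa T$ pairs with probability at most $p$. Then its worst-case bias over $\mathcal P_T(\sigma)$ is at least
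\[
\sigma a\,(a/2-p),\qquad a=c_1\kappa/\epsilon,
\]
where $c_1>0$ depends only on $(K,q,c,\eta)$. Models with linear $h$ suffice.
\end{proposition}

For fixed $\sigma$, $\kappa$ and $\epsilon$, and $p\to0$, the bias stays bounded away from zero. The proof is in Supplement~\ref{s:caliper}.

\section{Discussion}\label{sec:discussion}

We determined the smallest order of bias with which the immediate effect can be estimated in the model of SP, and we attained it with a matched comparison. Feedback changes that order from $T^{-K}$ to $T^{-2K/(2K+1)}$. It also calls for a different design, in which most of the selection is made without looking ahead.

The results have limitations. The tuning uses $K$, a lower bound on overlap and an upper bound on $\sigma$. The number of covariates is fixed and the effect is homogeneous. Steps 1 and 2 involve integrals against log-concave densities in at most $M+1$ dimensions. We treat these integrals as exact, and we have not studied numerical error or performance in simulations. Lastly, our lower bound lets outcomes influence later covariates. When covariates such as weather are unaffected by past outcomes and only the exposure reacts, a smaller bias may be possible, and its order remains open.

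\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.

Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 1141--1177.

Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Ann. Appl. Stat.} 11, 1912--1947.

Chamberlain, G. (2022). Feedback in panel data models. \emph{J. Econometrics} 226, 4--20.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{ICML}.

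Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. \emph{Biometrika} 85, 89--101.

Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields} 174, 103--131.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Ann. Statist.} 42, 1693--1724.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Kakade, S. M. and Ng, A. Y. (2004). Online bounds for Bayesian algorithms. \emph{NeurIPS}.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{J. Mach. Learn. Res.} 21. arXiv:1612.08321.

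Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Ann. Statist.} 11, 478--485.

Leiner, J., Bibaut, A., Kallus, N., Ramdas, A. and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

Li, L. and Greene, T. (2013). A weighting analogue to pair matching in propensity score analysis. \emph{Int. J. Biostat.} 9, 215--234.

Lin, L., Khamaru, K. and Wainwright, M. J. (2023). Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.

Mikusheva, A. and S{\o}lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Neely, M. J. (2010). \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool.

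Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica} 49, 1417--1426.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Seeger, M. W., Kakade, S. M. and Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. \emph{IEEE Trans. Inform. Theory} 54, 2376--2382.

Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J. and Auer, P. (2012). PAC-Bayesian inequalities for martingales. \emph{IEEE Trans. Inform. Theory} 58, 7086--7093.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

Song, Z. and Papadogeorgou, G. (2024). Bipartite causal inference with interference, time series data, and a random network. arXiv:2404.04775.

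Srinivasan, A. (2001). Distributions on level-sets with applications to approximation algorithms. \emph{FOCS}.

Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. \emph{AISTATS}.

Wang, Y. and Zubizarreta, J. R. (2019). Large sample properties of matching for balance. arXiv:1905.11386.

Yu, S., Chen, Y., Du, J.-H. and Li, G. (2026). Semiparametric inference for dynamic causal effects from observational time series. arXiv:2609.27531.

Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. \emph{Ann. Statist.} 47, 965--993.

Zigler, C. M. and Papadogeorgou, G. (2021). Bipartite causal inference with interference. \emph{Statist. Sci.} 36, 109--123.

Zubizarreta, J. R., Paredes, R. D. and Rosenbaum, P. R. (2014). Matching for balance, pairing for heterogeneity in an observational study of the effectiveness of for-profit and not-for-profit high schools in Chile. \emph{Ann. Appl. Stat.} 8, 204--231.
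\par}

\clearpage
\appendix
\begin{center}\Large Supplementary materials\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Glossary}

\begin{center}
\begin{tabular}{ll}
\hline
$Z_t$, $s_t$ & Adjustment variables, and the exposure coded as $\pm1$\\
$\zeta_t$, $\xi_t$ & Strictly exogenous error, and the shock that feeds back\\
$I$, $M$, $G$, $n$ & Screened set, quota, the event $|I|=M$, and number of pairs\\
$\Pi$, $\Pi^*$ & Gaussian prior, and its tilt by $e^{H_I/2}$\\
$\Sigma$ & Prior covariance matrix of $\{g(Z_t)\}_{t\in I}$\\
$g_x$ & The function $\lambda^{-1/2}\sum_ix_i\phi_i$, for a square-summable sequence $x$\\
$\chi$, $V_t$ & The function $1-\psi'$, and the variable $h(Z_t)+\xi_t$\\
$\|\cdot\|$ & Euclidean norm of a vector or a sequence\\
\hline
\end{tabular}
\end{center}

\section{Proofs of the upper bounds on the bias}\label{s:upper}

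Since $K>q/2$, we have $\sum_i\|\phi_i\|_\infty^2<\infty$. For each $z$, the series defining $g(z)$ therefore converges $\Pi$-almost surely and in $L^2(\Pi)$. We set $g(z)=0$ where it diverges, which makes $g$ jointly measurable and odd in $w$.

The function $\psi$ is concave, with $\psi(0)=0$ and $\psi\le\log2$. Its derivative equals $1$ for $y\le0$ and $1/(2e^y-1)$ for $y>0$, so $\psi'$ is $2$-Lipschitz. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\Pi^*[W]\le\KL(\Pi^*\|\Pi)+\log\Pi[e^W].
\end{equation}

\subsection{Properties of the working model}

\begin{lemma}\label{l:features}
There is a constant $C=C(K,q,d)$ such that:
\begin{enumerate}
\item[(i)] $h=\sum_i\vartheta_i\phi_i$ with $\|\vartheta\|\le Cc$, and $\|h\|_\infty\le Cc$;
\item[(ii)] $\log\det(\Id+\Sigma)\le\gamma\le C\ell^{-q}$ whenever $|I|\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $h_J(0)=0$, we have $|h_J|\le qc$, and $h_J$ has Sobolev $W_2^K$ norm at most $Cc$ on its cube. There is a bounded extension operator from $W_2^K$ of the cube to $W_2^K(\mathbb R^J)$ (Stein, 1970, Chapter VI). Multiply the extension by a fixed smooth function that equals one on the cube and is supported in $(-1/2,3/2)^J$, and then periodize with period $2$.

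By Parseval's identity, the Fourier coefficients $a_k$ satisfy $\sum_k(1+|k|_\infty)^{2K}|a_k|^2\le C^2c^2$. The Fourier series converges uniformly because $K>q/2$. Taking real parts and summing over $J$ proves (i).

(ii) Let $\Phi=\{\phi_i(Z_t)\}_{t\in I,\,i\le i_0}$. By Sylvester's identity and Hadamard's inequality,
\[
\det(\Id+\Phi\Phi^\top/\lambda)=\det(\Id+\Phi^\top\Phi/\lambda)\le\prod_i\big(1+M\|\phi_i\|_\infty^2/\lambda\big)\le e^\gamma .
\]
Letting $i_0\to\infty$ gives the first inequality. At most $Cj^{q-1}$ frequencies have $1+|k|_\infty=j$. Hence
\[
\gamma\le C\sum_{j\ge1}j^{q-1}\log\{1+(\ell j)^{-2K}\}\le C'\int_0^\infty x^{q-1}\log\{1+(\ell x)^{-2K}\}\,dx=C''\ell^{-q},
\]
where the integral is finite because $2K>q$.
\end{proof}

The next lemma is a version of the regret bound of Kakade and Ng (2004) and Seeger et al.\ (2008).

\begin{lemma}\label{l:marginal}
If $|I|\le M$, $x$ is square-summable and $b\in\{1/2,1\}$, then
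\[
\log\Pi[e^{bH_I}]\ge b\{H_I(g_x)-\gamma\}-\|x\|^2/2 .
\]
\end{lemma}

\begin{proof}
Shifting $w$ by $x$, the Cameron--Martin formula gives
\[
\Pi[e^{bH_I}]=\Pi\big[\exp\{bH_I(g_x+g)-\langle x,w\rangle-\|x\|^2/2\}\big].
\]
We have $\psi(y+y')\ge\psi(y)+\psi'(y)y'-y'^2$. The exponent is therefore at least
\[
bH_I(g_x)-\|x\|^2/2-b\sum_{t\in I}g(Z_t)^2
\]
plus an odd function of $w$. Averaging over $w$ and $-w$ and using $\cosh\ge1$ removes the odd term. Finally, by Lemma~\ref{l:features},
\[
\Pi\Big[\exp\Big\{-b\sum_{t\in I}g(Z_t)^2\Big\}\Big]=\det(\Id+2b\Sigma)^{-1/2}\ge\det(\Id+\Sigma)^{-b}\ge e^{-b\gamma}.\qedhere
\]
\end{proof}

\subsection{The screening step}

\begin{lemma}\label{l:screen}
The final set $I$ satisfies $\log\Pi[e^{H_I}]\le\mu M$, and \eqref{eq:fail} holds.
\end{lemma}

\begin{proof}
For $s=\pm1$ we have $e^{\psi(sy)}=1+s\{2F(y)-1\}$. Adding period $t$ therefore multiplies $\Pi[e^{H_I}]$ by $1+s_tv_t$. Together with Lemma~\ref{l:marginal} at $x=0$, this gives
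\begin{equation}\label{eq:potential}
-\gamma\le\log\Pi[e^{H_I}]=\sum_{t\in I}\log(1+s_tv_t)\le\sum_{t\in I}s_tv_t\le\mu M .
\end{equation}

Let $\bar v_t$ be $v_t/\mu$ truncated to $[-1,1]$, so that $1-s_t\bar v_t\le(1-s_tv_t/\mu)_+$. On $G^c$ the quota never binds, and $I=\{t:s_tv_t\le\mu\}$. By \eqref{eq:potential}, on $G^c$,
\[
\sum_{t=1}^T(1-s_t\bar v_t)\le|I|-\frac1\mu\sum_{t\in I}s_tv_t<M+\frac\gamma\mu=(1+\alpha)M .
\]

The variable $\bar v_t$ is a function of $Z_1,\dots,Z_t,E_1,\dots,E_{t-1}$. Given these, $1-s_t\bar v_t$ lies in $[0,2]$ and has mean
\[
1-(2\pi_t-1)\bar v_t\ge2\min(\pi_t,1-\pi_t).
\]
Hence, on $G^c\cap\{2\Omega\ge(1+2\alpha)M\}$, the sum falls short of the sum of its conditional means by at least $\alpha M$. By the Azuma--Hoeffding inequality, this has probability at most $\exp\{-\alpha^2M^2/(2T)\}$.
\end{proof}

\subsection{The balancing step}

The following bounds hold for every realization of the data in $G$.

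\begin{lemma}\label{l:balance}
On $G$:
\begin{enumerate}
\item[(i)] $\KL(\Pi^*\|\Pi)\le\Gamma$;
\item[(ii)] $|\sum_{t\in I}s_tu_tf(Z_t)|\le\sqrt{8\lambda\Gamma}\,\|\vartheta\|$ for every $f=\sum_i\vartheta_i\phi_i$;
\item[(iii)] $\Pi^*[\sum_{t\in I}\chi\{s_tg(Z_t)\}^2]\le28\Gamma$;
\item[(iv)] $|N_1-N_0|\le\sqrt{8\lambda\Gamma}$ and $|2N_e-M|\le9\sqrt{M\Gamma}$ for $e=0,1$. In particular, $N_e\ge n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=H_I$.

(i) By Jensen's inequality and Lemmas~\ref{l:marginal} and~\ref{l:screen},
\[
\KL(\Pi^*\|\Pi)\le\log\Pi\big[(d\Pi^*/d\Pi)^2\big]=\log\Pi[e^H]-2\log\Pi[e^{H/2}]\le\mu M+\gamma=\Gamma .
\]

(ii) Let $\bar w_i=\Pi^*[w_i]$. For finitely supported $x$, inequality \eqref{eq:DV} gives $\langle x,\bar w\rangle\le\Gamma+\|x\|^2/2$. Taking $x$ to be a truncation of $\bar w$ shows that $\|\bar w\|^2\le2\Gamma$.

As a function of $w_i$, the quantity $e^{H/2}$ is bounded and has a bounded derivative. Gaussian integration by parts then yields
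\[
\bar w_i=\frac12\,\Pi^*\Big[\frac{\partial H}{\partial w_i}\Big]=\frac1{2\sqrt\lambda}\sum_{t\in I}s_tu_t\phi_i(Z_t).
\]
Therefore $\sum_{t\in I}s_tu_tf(Z_t)=2\sqrt\lambda\,\langle\vartheta,\bar w\rangle$, and (ii) follows from the Cauchy--Schwarz inequality.

(iii) We first show that
\begin{equation}\label{eq:curvature}
\chi(y)^2\le8\{2\psi(y/2)-\psi(y)\}.
\end{equation}
Both sides vanish for $y\le0$. For $y>0$, put $x=1-e^{-y/2}$ and $x'=1-e^{-y}=2x-x^2$. Then
\[
2\psi(y/2)-\psi(y)=-\log\Big\{1-\frac{2x^2}{(1+x)^2}\Big\}\ge\frac{2x^2}{(1+x)^2},\qquad
\chi(y)=\frac{2x'}{1+x'}\le\frac{4x}{1+x},
\]
where the last step uses $x\le x'\le2x$. This proves \eqref{eq:curvature}.

The density of $\Pi^*$ is bounded, so $\Pi^*[g(z)]=g_{\bar w}(z)$. By concavity of $H$, followed by Lemma~\ref{l:marginal} with $b=1$ and Lemma~\ref{l:screen},
\[
\Pi^*[H(g/2)]\le H(g_{\bar w/2})\le\mu M+\gamma+\|\bar w\|^2/8\le5\Gamma/4 .
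\]
Since $\KL(\Pi^*\|\Pi)\ge0$, we also have $\Pi^*[H(g)]\ge2\log\Pi[e^{H/2}]\ge-\gamma$. Summing \eqref{eq:curvature} over $I$ and integrating bounds the quantity in (iii) by $8(5\Gamma/2+\gamma)\le28\Gamma$.

(iv) The first claim is (ii) with $f=1$. By (iii) and the Cauchy--Schwarz inequality,
\[
0\le M-N_1-N_0=\sum_{t\in I}(1-u_t)\le\sqrt{28M\Gamma}.
\]
The second claim follows because $\lambda\le M$ and $\sqrt{28}+\sqrt8<9$.
\end{proof}

The weights $u_t$ depend on later periods, so they can be correlated with $\xi_t$. We control this by a PAC-Bayesian argument for martingales (see Seldin et al., 2012).

\begin{lemma}\label{l:ahead}
We have $\E\{1_G\,|\sum_{t\in I}(1-u_t)s_t\xi_t|\}\le16\sigma\Gamma$.
\end{lemma}

\begin{proof}
If $\sigma=0$ then $\xi_t=0$, so let $\sigma>0$. For fixed $w$, the variable $b_t=1\{t\in I\}\,s_t\,\chi\{s_tg(Z_t)\}$ is $\F_t$-measurable, because Step 1 does not look ahead. By Assumption~\ref{a:error}(ii), each of the two variables
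\[
\exp\Big(\pm\sigma^{-1}\sum_tb_t\xi_t-\frac12\sum_tb_t^2\Big)
\]
has expectation at most one. Hence $W=\sigma^{-1}|\sum_tb_t\xi_t|-\frac12\sum_tb_t^2$ satisfies $\E\,\Pi[e^W]\le2$, by Fubini's theorem.

On $G$, we have $\sum_{t\in I}(1-u_t)s_t\xi_t=\Pi^*[\sum_tb_t\xi_t]$. Using \eqref{eq:DV}, parts (i) and (iii) of Lemma~\ref{l:balance}, and $\log x\le x/2$, we obtain
\[
\frac1\sigma\Big|\sum_{t\in I}(1-u_t)s_t\xi_t\Big|\le\Pi^*[W]+14\Gamma\le15\Gamma+\frac12\Pi[e^W].
\]
Take expectations and use $\Gamma\ge1$.
\end{proof}

\subsection{The bias of the estimator}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Lemmas~\ref{l:features}, \ref{l:screen} and~\ref{l:balance} give every claim except \eqref{eq:bound}. Let $U=\sum_{t\in I}s_t\xi_t$. This is a sum of martingale differences, so $\E U=0$ and $\E U^2\le\sigma^2M$. Similarly, $\E\sum_{t\in I}|\xi_t|\le\sigma M$.

On $G$, the weights $u_t/N_{E_t}$ sum to one in each exposure group. Therefore
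\begin{equation}\label{eq:expansion}
\overline\tau-\beta_1=\sum_{t\in I}\frac{s_tu_t\zeta_t}{N_{E_t}}+\frac{2U}M+B_1+B_2+B_3+B_4,
\end{equation}
where
\begin{align*}
B_1&=\frac1{N_1}\sum_{t\in I}s_tu_th(Z_t),&
B_2&=-\frac1{N_1}\sum_{t\in I}(1-u_t)s_t\xi_t,\\
B_3&=\frac{M-2N_1}{MN_1}\,U,&
B_4&=\frac{N_0-N_1}{N_1}\cdot\frac1{N_0}\sum_{t\in I:\,E_t=0}u_tV_t .
\end{align*}

The event $G$ and the coefficients of the $\zeta_t$ are bounded functions of $(Z_t,E_t)_{t\le T}$. By Assumption~\ref{a:error}(i), the first term of \eqref{eq:expansion}, multiplied by $1_G$, has mean zero. For the second term,
\[
|\E(1_G\,2U/M)|=|\E(1_{G^c}\,2U/M)|\le2\sigma\sqrt{P(G^c)/M}\le\sigma/M+\sigma P(G^c).
\]
Since $N_e\ge n\ge M/4$, Lemmas~\ref{l:features}, \ref{l:balance} and~\ref{l:ahead} give
\begin{align*}
\E(1_G|B_1|)&\le Cc\sqrt{8\lambda\Gamma}/n,&
\E(1_G|B_2|)&\le16\sigma\Gamma/n,\\
\E(1_G|B_3|)&\le9\sigma\sqrt\Gamma/n,&
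\E(1_G|B_4|)&\le(Cc+4\sigma)\sqrt{8\lambda\Gamma}/n .
\end{align*}
Finally, $\E(\widehat\tau)-\beta_1=\E\{1_G(\overline\tau-\beta_1)\}-\beta_1P(G^c)$. As $\sqrt{\lambda\Gamma}/n\le4\ell^K\sqrt{\Gamma/M}$ and $\Gamma\ge1$, we obtain \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For any fixed $A$ we have $\ell\le1$ when $T$ is large, and then $\Gamma\le C\ell^{-q}/\alpha\le CT/(\alpha A^q)$. Choose $A$ so that $\Gamma\le\alpha^2M/400$ for large $T$. Then, for large $T$,
\[
n\ge(1-\alpha)M/2-1\ge(1-4\alpha)\eta T .
\]
Since $(1+2\alpha)M\le2\eta T$, inequality \eqref{eq:fail} and Assumption~\ref{a:overlap} give $P(G^c)\le2T^{-K}$ for large $T$.

The choice of $\ell$ ensures that $\sigma\le\ell^{K+q/2}\sqrt T$, and so $\sigma\ell^{-q}/T\le\ell^{K-q/2}/\sqrt T$. The right side of \eqref{eq:bound} is thus at most a constant times $\ell^{K-q/2}/\sqrt T+T^{-K}$. Substituting the two candidate values of $\ell$ gives the two terms of $\mathcal B_T(\sigma)$.
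\end{proof}

\section{Proof of the lower bound on the bias}\label{s:lower}

We construct a model $P_0$ with $\beta_1=0$, and finitely many models $P_\omega$ with a common effect $\beta_1=\beta^*$, such that the average of the $P_\omega$ gives the data the same distribution as $P_0$. For any estimator, $\E_0(\widetilde\tau)$ is then the average of the $\E_\omega(\widetilde\tau)$. Its bias is therefore at least $\beta^*/2$ under one of these models. Mixtures of bumps with random signs are a standard tool (for example, Robins et al., 2009), and the first construction below is of that type.

Fix a smooth function $\varphi$ on $\mathbb R^q$ that equals one on $[-1,1]^q$ and is supported in $(-2,2)^q$. For an integer $m$, split $[0,1]^q$ into $m^q$ equal cubes with centers $x_j$. The functions $\varphi_j(x)=\varphi\{4m(x-x_j)\}$ have disjoint supports.

Let $\rho=c_1m^{-K}$, where $0<c_1\le\min(1/16,\,1/2-\eta,\,c/2)$. The functions $h_\omega$ below have derivatives of orders up to $K$ bounded by $C\rho m^K=Cc_1$, with $C=C(K,q)$. We take $c_1$ small enough that $Cc_1\le c$. We write $X_t\in[0,1]^q$ for $q$ of the current covariates. All other measured covariates, and all variables before time $1$, are set to zero.

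\subsection{Without feedback}

Take $m=\lceil T^{1/q}\rceil$, $X_t=x_t$ and $b=1-2\eta$. For $\omega\in\{\pm1\}^T$, let $h_\omega=-\rho\sum_t\omega_t\varphi_t$. Under $P_\omega$, the pairs $(s_t,Y_t)\in\{\pm1\}^2$ are independent, with
\[
P_\omega(s_t=s,\,Y_t=y)=\tfrac14(1+b\omega_ts)\{1+y\rho(bs-\omega_t)\}.
\]
Given all exposures, $Y_t$ has mean $-b\rho+2b\rho E_t+h_\omega(X_t)$. Also $\Omega=\eta T$. Thus $P_\omega\in\mathcal P_T(0)\subseteq\mathcal P_T(\sigma)$, with $\beta^*=2b\rho$.

The displayed probability averages to $1/4$ over $\omega_t$. Hence the average of the $P_\omega$ is the model $P_0$ of independent fair signs, which lies in $\mathcal P_T(0)$ and has no effect. This gives the lower bound $b\rho\ge bc_12^{-K}T^{-K/q}$.

If $\sigma\le T^{-K/q}$, then $\mathcal B_T(\sigma)\le2T^{-K/q}$, and Theorem~\ref{thm:lower} follows. It remains to obtain the second term of $\mathcal B_T(\sigma)$ for $T^{-K/q}\le\sigma\le1$.

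\subsection{With feedback}\label{s:feedback}

Take $m=\lceil(T/\sigma^2)^{1/(2K+q)}\rceil$ and $a=\rho/\sigma$. Then
\begin{equation}\label{eq:parameters}
a\le c_1(T^K\sigma^q)^{-1/(2K+q)}\le c_1,\qquad a^2T\le c_1^2m^q,\qquad m^q\ge T^{q/(2K+q)}.
\end{equation}

\paragraph{The data.} The data are a fixed function of signs $s_1,y_1,\dots,s_T,y_T$, with $E_t=(1+s_t)/2$ and $Y_t=\sigma y_t$. The cubes are visited one after another. Each visit carries a state $\nu$ that starts at zero. If period $t$ belongs to the visit of cube $j$ and begins in state $\nu$, we set
\begin{equation}\label{eq:state}
X_t=x_j+\frac{\nu+a}{4m}(1,0,\dots,0),\qquad \nu'=\nu-as_t,\qquad \nu''=\nu'+a(1-\nu'^2)y_t .
\end{equation}
The new state is $\nu''$. If $|\nu''|>1/2$, the visit is completed, and the next period starts the visit of cube $j+1$. All states lie in $[-5/8,5/8]$. Once all $m^q$ visits are completed, we say that the cubes are exhausted, and from then on $X_t=0$ and $s_t=-1$.

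\paragraph{The models.} Under $P_0$, every sign that has not been fixed is fair given the past. For $\omega\in\{\pm1\}^{m^q}$, the model $P_\omega$ draws $s_t$ and then $y_t$, during the visit of cube $j$, with the respective conditional probabilities
\begin{equation}\label{eq:transitions}
\frac12\cdot\frac{1+\omega_j\nu'}{1+\omega_j\nu}=\frac12\Big(1-\frac{a\omega_js_t}{1+\omega_j\nu}\Big),\qquad
\frac12\cdot\frac{1+\omega_j\nu''}{1+\omega_j\nu'}=\frac12\{1+a(\omega_j-\nu')y_t\}.
\end{equation}
The second identity uses $1-\nu'^2=(1+\omega_j\nu')(1-\omega_j\nu')$. After exhaustion, $y_t$ is fair.

The likelihood ratio telescopes within each visit. Let $\nu_j$ be the last state of cube $j$, with $\nu_j=0$ if it is not visited. Then
\[
\frac{dP_\omega}{dP_0}=\prod_j(1+\omega_j\nu_j).
\]
The $\nu_j$ are functions of the signs alone, so this product averages to one over $\omega$. The average of the $P_\omega$ is therefore exactly $P_0$.

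\paragraph{Outcome model and errors.} Let $\F_t$ be generated by $s_1,y_1,\dots,s_{t-1},y_{t-1},s_t$, and let
\[
h_\omega(x)=\rho\sum_j\varphi_j(x)\{\omega_j-4m(x-x_j)_1\}.
\]
During the visit of cube $j$ we have $h_\omega(X_t)=\rho(\omega_j-\nu-a)$. By \eqref{eq:transitions},
\begin{equation}\label{eq:mean}
\E_\omega(Y_t\mid\F_t)=\rho(\omega_j-\nu+as_t)=2a\rho E_t+h_\omega(X_t).
\end{equation}
After exhaustion, the first and last expressions are both zero.

Given $\F_t$, the error $\xi_t=Y_t-\E_\omega(Y_t\mid\F_t)$ has mean zero and lies in an interval of length $2\sigma$. By Hoeffding's lemma it satisfies Assumption~\ref{a:error}(ii). Thus $P_\omega$ satisfies Assumptions~\ref{a:model} and~\ref{a:error} with $\beta^*=2a\rho\le c$. So does $P_0$, with $\beta_1=0$, $h=0$ and $\xi_t=Y_t$.

\paragraph{Overlap.} Before exhaustion, $|\nu|\le1/2$, so the first probability in \eqref{eq:transitions} is within $a\le1/2-\eta$ of $1/2$. Whether exhaustion has occurred can be read from $X_t$. By the tower property, $\pi_t\in[\eta,1-\eta]$ before exhaustion. It suffices to show that exhaustion has probability at most $T^{-K}$.

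Call a visit short if it is completed within $1/(64a^2)$ periods. Under $P_0$, the state during a visit is a martingale whose increments over one period have conditional variance at most $2a^2$. By Kolmogorov's maximal inequality, given the earlier visits, a visit is short with probability at most $4\cdot2a^2/(64a^2)=1/8$. Under $P_\omega$ this probability is at most $1/4$, because the likelihood ratio of a single visit is at most $2$.

By \eqref{eq:parameters}, at most $64a^2T\le m^q/4$ completed visits are not short. Exhaustion therefore requires at least $m^q/2$ short visits. By the Azuma--Hoeffding inequality, its probability under $P_0$ or any $P_\omega$ is at most $\exp(-m^q/8)$. By \eqref{eq:parameters}, this is below $T^{-K}$ for $T\ge T_0$.

All these models lie in $\mathcal P_T(\sigma)$. The worst-case bias is thus at least
\[
a\rho=\frac{c_1^2m^{-2K}}{\sigma}\ge c_1^2\,4^{-K}\sigma^{\frac{2K-q}{2K+q}}\,T^{-\frac{2K}{2K+q}} .
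\]
Together with the first construction, this proves Theorem~\ref{thm:lower}. \qed

\begin{remark}
The bound is not caused by the rare loss of overlap. After exhaustion, we can instead let $s_t$ be fair and give $Y_t$ conditional mean $\beta_1E_t$. Then $\pi_t\in[\eta,1-\eta]$ always, and the average of the $P_\omega$ agrees with $P_0$ outside an event of probability at most $\exp(-m^q/8)$. By the Cauchy--Schwarz inequality, a lower bound of the same order then holds for all estimators with uniformly bounded mean squared error.
\end{remark}

\section{Asymptotic normality and variance estimation}\label{s:clt}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Here $P(G)\to1$, $\Gamma=o(T)$, $\lambda=o(T)$ and $2n/M\to1$. The bounds on $B_1,\dots,B_4$ in \eqref{eq:expansion} show that $\overline\tau-\beta_1=2U/M+o_P(T^{-1/2})$.

The predictable variation of $U$ is $\sigma_0^2|I|$, which equals $\sigma_0^2M$ on $G$. The conditional fourth moments of the $\xi_t$ are bounded, which gives the Lindeberg condition. By the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2), $U/\sqrt M$ converges in distribution to $N(0,\sigma_0^2)$.

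Next we show that Step 3 is negligible. Within an exposure group, let $C_{tt'}$ be the covariances of the inclusion indicators given the data. The off-diagonal entries are non-positive and every row sums to zero. Hence
\[
\sum_{t,t'}C_{tt'}V_tV_{t'}=\frac12\sum_{t\ne t'}(-C_{tt'})(V_t-V_{t'})^2\le2\sum_tp_t(1-p_t)V_t^2 .
\]
The sample sizes are fixed, so $\theta$ and $\beta_1$ cancel from $\widehat\tau-\overline\tau$. Since $\sum_{t\in I}(1-p_t)=M-2n$, the conditional variance of $\widehat\tau-\overline\tau$ is at most
\[
\frac2{n^2}\sum_{t\in I}(1-p_t)V_t^2\le\frac2{n^2}\Big\{(M-2n)\sum_{t\in I}V_t^4\Big\}^{1/2}=o_P(1/T).
\]
It follows that $\sqrt{n/2}\,(\widehat\tau-\beta_1)=\sqrt{2n/M}\;U/\sqrt M+o_P(1)$.

It remains to show that $\widehat\sigma\to\sigma_0$ in probability. Define the norm $\|y\|_*^2=y^\top(\Id+\Sigma)^{-1}y\le\|y\|^2$. With $\Phi=\{\phi_i(Z_t)\}_{t\in I,\,i\ge1}$ we have $\Sigma=\Phi\Phi^\top/\lambda$, and so $\|\Phi\vartheta\|_*\le\sqrt\lambda\,\|\vartheta\|$. Let $\xi=(\xi_t)_{t\in I}$. The vector $\widetilde Y-\xi$ is the sum of $\{h(Z_t)\}_{t\in I}$, an $O_P(1)$ multiple of the vector of ones, and a vector with entries bounded by $|\widehat\tau-\beta_1|$. Therefore $\|\widetilde Y-\xi\|_*=o_P(\sqrt M)$.

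Now $\|\xi\|_*^2=\|\xi\|^2-Q$, where $Q=\xi^\top\Sigma(\Id+\Sigma)^{-1}\xi\ge0$. Chebyshev's inequality for the martingale $\sum_{t\in I}(\xi_t^2-\sigma_0^2)$ gives $\|\xi\|^2/M\to\sigma_0^2$ in probability. To bound $Q$, we use the method of mixtures (Abbasi-Yadkori et al., 2011). A Gaussian integral gives
\[
\Pi\Big[\exp\Big\{\sum_{t\in I}\frac{g(Z_t)\xi_t}{\sigma}-\frac12\sum_{t\in I}g(Z_t)^2\Big\}\Big]=\det(\Id+\Sigma)^{-1/2}e^{Q/(2\sigma^2)} .
\]
The left side has expectation at most one, as in Lemma~\ref{l:ahead}. Lemma~\ref{l:features} and Jensen's inequality then give $\E Q\le\sigma^2\gamma=o(M)$, which completes the proof.
\end{proof}

\section{Proofs for matches that are close in time}\label{s:caliper}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $s_1$ and each $\varepsilon_t$ be fair signs independent of the past, and let $P(E_{t+1}=1\mid\text{past})=1/2+\varepsilon_t/4$. The pairs $(\varepsilon_t,s_{t+1})$ are then independent and identically distributed. The $s_t$ are independent fair signs, and $\E(\varepsilon_t\mid E_1,\dots,E_T)=s_{t+1}/2$, with the convention $s_{T+1}=0$.

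Put $d_t=s_ts_{t+1}$. For $t<T$ these are independent fair signs. The admissible pairs are the edges $\{t,t+1\}$ with $d_t=-1$, and they form disjoint paths.

We first show that the balance constraints do not reduce the number of matches. Matching greedily from left to right gives a maximum matching of these paths. Let $o_t$ indicate that $t$ is the later member of a greedy pair. Then $o_{t+1}=1$ exactly when $o_t=0$ and $s_{t+1}\ne s_t$. So $(s_t,o_t)$ is an irreducible Markov chain on four states, and its transitions are invariant under a change of sign of $s_t$. In stationarity, $o_t=1$ with probability $1/3$, and $s_to_t$ has mean zero.

By the ergodic theorem, the greedy matching has $T/3+o_P(T)$ pairs, and its total signed time difference is $\sum_ts_to_t=o_P(T)$. Each localized time constraint involves a bounded number of bounded terms. The greedy matching is therefore feasible with probability tending to one. On that event, every solution of the integer program is a maximum matching of the paths.

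Given the exposures, a pair $\{t,t+1\}$ has expected outcome difference $(d_t+d_{t+1})/2\le0$. Each occurrence of $(d_{t-1},\dots,d_{t+3})=(1,-1,-1,-1,1)$ is a path on the four periods $t,\dots,t+3$. Every maximum matching then contains $\{t,t+1\}$, whose expected difference is $-1$. There are $T/32+o_P(T)$ such occurrences, and at most $T/2$ pairs.

The conditional expectation of the estimator is thus at most $-1/16+o_P(1)$. It is also bounded, with the estimator set to zero when there are no pairs. Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:caliper}]
Use the signs, states and probabilities of Supplement~\ref{s:feedback}, now with $a=c_1\kappa/\epsilon$ and $\rho=\sigma a$. Allow $T$ visits, so that no period follows exhaustion. Replace the covariate in \eqref{eq:state} by the scalar $X_t=(1+\nu+a)/2\in[0,1]$. As before, $P_0\in\mathcal P_T(\sigma)$ has no effect and is the average of the $P_\omega$.

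Let $j(t)$ be the visit that contains period $t$, and define $Y_t'=Y_t-\rho\omega_{j(t)}$. By the first equality in \eqref{eq:mean},
\[
\E_\omega(Y_t'\mid\F_t)=\rho+2a\rho E_t-2\rho X_t .
\]
Under $P_\omega$, the data with outcomes $Y'$ therefore follow a linear model in $\mathcal P_T(\sigma)$ with effect $2a\rho$.

The algorithm produces the same pairs for $Y$ and $Y'$. Denote the resulting estimates by $\widetilde\tau$ and $\widetilde\tau'$. Only pairs that straddle the end of a visit contribute to $\widetilde\tau-\widetilde\tau'$, and each changes the sum of outcome differences by at most $2\rho$. The end of a visit is straddled by at most $\epsilon$ pairs. If $D$ is the number of completed visits, then
\[
|\widetilde\tau-\widetilde\tau'|\le\frac{2\rho\epsilon D}{\kappa T}+2\rho\,1\{\text{fewer than }\kappa T\text{ pairs}\}.
\]
The right side does not involve $\omega$, so its average expectation can be computed under $P_0$. A completed visit has $\nu_j^2>1/4$, and the martingale property gives $\E_0\sum_j\nu_j^2\le2a^2T$. Hence $\E_0D\le8a^2T$, and the expectation of the right side is at most
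\[
16\rho\epsilon a^2/\kappa+2\rho p\le a\rho+2\rho p .
\]

Let $B$ be the worst-case bias. Then $\E_0(\widetilde\tau)\le B$, while $\E_\omega(\widetilde\tau')\ge2a\rho-B$ for every $\omega$. Averaging over $\omega$ gives $2a\rho-B\le B+a\rho+2\rho p$, that is, $B\ge\sigma a(a/2-p)$.
\end{proof}

\end{document}
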